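# Square Loss versus Maximum Margin in ReLU Classifiers: Quasi-interpolation, Sample Complexity, and Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

We study when regression on ±1 labels classifies as well as margin maximization in the same ReLU architecture. Our networks have fixed depth, unlimited width and a constant input coordinate. They are regularized by the product ρ of the Frobenius norms of their layers and trained to global optimality on noiseless labels.

We first characterize the sample complexity of the square loss on any finite labeled set, in the worst case over distributions on the set and over added irrelevant coordinates. It is polynomially equivalent to the total norm that a sum of networks needs to approximate all the labels within 1/2. The lower bound concerns test classification error and holds for every regularization strength, including minimum-norm interpolation.

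We then prove an exponential gap for two-layer networks, and for networks of any fixed depth that merge two input branches in their last hidden layer. On a task with $2n$ relevant bits, cross-entropy needs polynomially many examples, while the square loss stays near chance up to $2^{\Omega(n)}$ examples. This task has exponentially many irrelevant coordinates. In dimension $O(n)$ we obtain an error floor of $1/n$ up to $\exp(n^{\Omega(1)})$ examples.

Finally, for dense networks, a gap larger than quasi-polynomial exists at every depth if and only if the depth hierarchy of quasi-polynomial-size majority circuits does not collapse. One additional dense layer always closes the gap.

## 1 Introduction

Networks trained with the square loss often classify as accurately as networks trained with cross-entropy [2]. Xu, Rangamani, Liao, Galanti and Poggio [1] set out to explain when this happens and why. Their analysis centers on ρ, the product of the Frobenius norms of the weight matrices. Weight decay favors small ρ, and a network that fits $N$ labels has test error at most of order $\rho/\sqrt N$.

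This leaves the comparison between the losses undecided. Cross-entropy asks that every margin be large, whereas the square loss asks that the margins be nearly equal. The second request may need a much larger ρ. A large ρ, however, only makes an upper bound uninformative. A network that approximates the labels poorly can still have the right sign, and tuning the weight decay might find it.

We show that, in the worst case, tuning does not help. If the labels cannot be approximated at small norm on the whole population, there is a distribution on which the entire regularization path of the square loss classifies near chance. On this distribution, a network of moderate norm can distinguish the typical points of the two classes only by taking very large values on a small set of other points. Cross-entropy tolerates such values when their sign is right. The square loss prefers an almost constant prediction.

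We then determine when this obstruction occurs. Clipping the output of a large-margin network makes its margins equal, and clipping takes one layer. So the comparison between the losses comes down to whether that layer can be saved.

**Contributions.** All results concern global optimizers at a fixed depth $L$, with unlimited width, noiseless binary labels and a constant input coordinate.

- We attach two numbers to a finite labeled set: the norm $R$ needed to separate it with margin one, and the norm $K$ needed to quasi-interpolate it by a sum of networks. Margin maximization needs $O(R^2)$ examples. We prove that the square loss needs $K^{\Theta(1)}$, in the worst case over distributions and irrelevant coordinates (Theorems 1 and 2).
- For two-layer networks, and two-branch networks of every depth, we give a nearly balanced task that cross-entropy learns from $O(n^{L+1}\log^2 n)$ examples. The square loss needs $2^{\Omega(n)}$, however its weight decay is chosen (Theorem 3). The task has exponential input dimension. A weaker gap holds in dimension $O(n)$ (Theorem 4).
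- For dense networks, $K$ is quasi-polynomially bounded in $R$ at some depth if and only if the depth hierarchy of quasi-polynomial-size majority circuits collapses (Theorem 5).

## 2 Related Work

Most theory on the square loss for classification gives conditions under which it succeeds. For sufficiently overparametrized linear models, the minimum-norm interpolant equals the hard-margin SVM [3]. Convergence rates for networks are known in the tangent kernel regime [4] and under a hard-margin condition [5]. On the negative side, the choice of surrogate loss matters for linear predictors [6]. Such counterexamples use a class that cannot represent the labels, whereas our networks can fit any labels on any finite set of distinct inputs.

The closest results are depth separations. Safran and Shamir [7] show that the indicator of a ball is hard to approximate with two layers. Parkinson, Ongie, Willett, Shamir and Srebro [8] prove an exponential separation in sample complexity between norm-regularized networks of depths two and three. We adopt their way of covering all regularization strengths through Pareto optimality. Their theorem compares two depths under one loss and measures regression error. Ours compares two losses at one depth and measures classification error, which a regression lower bound does not control.

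Vardi and Shamir [9] show that depth separations for well-behaved functions and distributions imply separations for threshold circuits. Our simulations in Section 6 are of the same kind. Safran [10] recently proved a width hierarchy for ReLU networks across all adjacent depths. We know of no published resolution of the corresponding question for majority circuits.

Several of our tools are borrowed. The dual description of inapproximability by two indistinguishable distributions is standard for polynomials [14]. Orthogonal noise coordinates are known to turn minimum-norm linear interpolation into ridge regression [15], and Section 4.3 uses a nonlinear version of this effect. Lemma 3 is an instance of the communication lower bounds of Razborov [11] and Sherstov [12].

## 3 Problem Setup

### 3.1 Assumptions

As in [1], a network of depth $L\ge2$ and its norm are

$$f(x)=W_L\,\sigma(W_{L-1}\cdots\sigma(W_1x)),\qquad \rho(f)=\prod_{k=1}^L\|W_k\|_F,$$

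where $\sigma(t)=\max(t,0)$. The widths are arbitrary.

We consider two architectures. A *dense* network is unrestricted. In a *two-branch* network, the input coordinates and the units of the first $L-2$ hidden layers are divided into a left and a right group, and $W_1,\dots,W_{L-2}$ have no connections between the groups. For $L=2$ the architectures coincide. In Sections 3 and 4, "network" refers to either one, fixed throughout.

A *problem* is a finite subset $U$ of a Euclidean unit ball, with labels $y:U\to\{\pm1\}$. For two-branch networks its coordinates come divided into left and right. A network *on $U$* takes the input $(1,u)$, and we write its value as $f(u)$. Thus $|f(u)|\le\sqrt2\,\rho(f)$.

A *task of scale* $s\in(0,1]$ over the problem is a distribution of examples $(x,y(u))$ with

$$x=(1,\;su,\;\xi/s).$$

Here $u$ has any distribution on $U$. The irrelevant vector ξ is independent of $u$, has any finite dimension, and satisfies $\|\xi\|\le1$. The constant coordinate and ξ belong to the left group. The scale will never depend on the problem. Multiplying $x$ by $s/\sqrt3$ gives the normalization $\|x\|\le1$ of [1] and only rescales ρ.

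The test error is $\mathrm{err}(f)=\Pr[yf(x)\le0]$. We fix $\varepsilon\in(0,1/4)$. Unless stated otherwise, $C$ and $c$ are positive constants depending only on $L$ and ε.

### 3.2 Classification by Regression and by Margin

For a sample of $N$ independent examples, write $\langle a,b\rangle_N=\frac1N\sum_i a_ib_i$ and $\|a\|_N^2=\langle a,a\rangle_N$. The objective of [1] is

$$\|y-f\|_N^2+\lambda\rho(f)^2. \tag{1}$$

**Definition 1.** A network $f$ is a *regression solution* if no network $f'$ satisfies $\|y-f'\|_N\le\|y-f\|_N$ and $\rho(f')\le\rho(f)$ with at least one inequality strict.

This includes every global minimizer of (1) for every $\lambda>0$, and every interpolant of minimum ρ. It also includes the global minimizers under ordinary weight decay, since the minimum of $\sum_k\|W_k\|_F^2$ over rescalings of the layers is $L\rho^{2/L}$.

A *maximum-margin network* minimizes ρ subject to $y_if(x_i)\ge1$ for all $i$. It describes the limit of cross-entropy training as the weight decay vanishes [18].

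All these minima are attained (see also [22]). To see this, rescale each hidden unit so that its incoming and outgoing norms agree, and apply Carathéodory's theorem to the units of each layer, from the top down. This bounds the widths in terms of $N$ and $L$ without changing the training outputs or increasing $\sum_k\|W_k\|_F^2$. Compactness then applies.

**Margins and quasi-interpolation.** For $h:U\to\mathbb R$, let

$$\|h\|_\rho=\inf\Big\{\sum_j\rho(f_j):\ h=\sum_j f_j\text{ on }U\Big\},$$

where the infimum is over finite sums of networks. This is a norm on $\mathbb R^U$. It is finite because the units $\sigma(w\cdot(1,u))$ span $\mathbb R^U$.

**Definition 2.** The *margin norm* and the *quasi-interpolation norm* of a problem are

$$R=\min\{\rho(g):\ yg\ge1\text{ on }U\},\qquad K=\min\{\|h\|_\rho:\ |h-y|\le\tfrac12\text{ on }U\}.$$

### 3.3 Basic Properties

We use four standard facts.

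**(F1) Sums.** A constant $b$ is a network of norm $|b|$. Balancing the layers of several networks and placing them side by side realizes their sum with norm $\big(\sum_j\rho(f_j)^{2/L}\big)^{L/2}$.

**(F2) The last hidden layer.** Call the pre-activation $g$ of a unit in the last hidden layer an *inner network*, and let $\rho(g)$ be the product of its $L-1$ norms. By Cauchy–Schwarz, every network can be written as

$$f=\sum_ja_j\sigma(g_j),\qquad \rho(g_j)\le1,\qquad \sum_j|a_j|\le\rho(f).$$

Conversely, $\sigma(g)$ is a network of norm $\rho(g)$. Constants are inner networks. A sum of $m$ inner networks of norm at most $r$ is an inner network of norm at most $m^Lr$.

**(F3) Sampling** [17]. If $\|h\|_\rho\le M$, then $h$ is the mean of a random network of norm at most $2M$, whose values on $U$ lie in $[-3M,3M]$. To obtain it, choose $f_j$ with probability proportional to $\rho(f_j)$ and rescale. By (F1), the average of $m$ independent copies is a network of norm at most $2Mm^{L/2}$.

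**(F4) Uniform convergence.** On inputs of norm at most $B$, the networks with $\rho\le r$ have Rademacher complexity at most $Br(\sqrt{2L\log2}+1)/\sqrt N$ [16, Theorem 1]. Consider a loss that is Λ-Lipschitz in the output and whose value at output zero is the same for all examples. Symmetrization, contraction and Markov's inequality show that, with probability at least $1-\delta$, its empirical and expected values differ by $O\big(\sqrt L\,\Lambda Br/(\delta\sqrt N)\big)$ for all these networks at once.

The next lemma says that margins lying within a constant factor of each other can be made almost equal without adding a layer.

**Lemma 1.** *Suppose that $1\le yh\le T$ on $U$ and $\|h\|_\rho\le M$, where $T\ge2$ and $M\ge1$. For every $\theta\in(0,1/2]$ there is $h'$ with $|h'-y|\le\theta$ on $U$ and*

$$\|h'\|_\rho\le(2M)^{CT^2\log(T/\theta)},$$

*where $C$ depends only on $L$.*

*Proof.* By the *weight* of a linear combination we mean the sum of its absolute coefficients. For $0<|t|\le1$,

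$$\operatorname{sign}t=t\sum_{i\ge0}\binom{2i}{i}4^{-i}(1-t^2)^i.$$

Keep the terms with $i<k=\lceil T^2\log(2T/\theta)\rceil$. The resulting polynomial $p$ has degree $q=2k-1$ and weight at most $2^k$. Its error on $1/T\le|t|\le1$ is at most $Te^{-k/T^2}\le\theta/2$. Hence $p(h/T)$ is within $\theta/2$ of $y$. By (F2), it is a combination, of weight at most $(2M)^q$, of products of at most $q$ units $\sigma(g_i)$ with $\rho(g_i)\le1$.

Extend σ from $[-2,2]$ to a continuous piecewise linear function of period 8. Its Fourier coefficients are $O(1/(1+j^2))$. Truncation at $|j|\le J$ therefore has error at most $C/J$ and weight at most $C$. After enlarging $C$, each product above is within $C^q/J$ of a combination, of weight at most $C^q$, of functions

$$\cos(g+\phi),\qquad g=\sum_i\omega_ig_i,\qquad|\omega_i|\le J.$$

By (F2), $g$ is an inner network of norm at most $\Omega=q^LJ$, so $|g|\le2\Omega$. Taylor's formula gives

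$$\cos(g+\phi)=b_0+b_1\sigma(g+2\Omega)-\int_{-2\Omega}^{2\Omega}\cos(b+\phi)\,\sigma(g-b)\,db,$$

with $|b_0|,|b_1|\le1$. Each $\sigma(g-b)$ is a network of norm at most $2^{L+1}\Omega$. Thus $\|\cos(g+\phi)\|_\rho\le C\Omega^2$.

Take $J=\lceil2(2CM)^q/\theta\rceil$. The total error is at most θ, and the total norm is at most $(2CM)^q\,Cq^{2L}J^2\le(2M)^{C'q}$. ∎

## 4 Generalization: The Role of Quasi-interpolation

### 4.1 Upper Bounds

Parts (a) and (b) below follow from standard arguments and serve as the benchmark for the square loss.

**Theorem 1.** *Fix $s\in(0,1]$, and allow $C$ to depend also on $s$. For every problem and every task of scale $s$, each of the following holds with probability at least $1-\varepsilon$.*

*(a) If $N\ge CR^2$, every maximum-margin network has error at most ε. If $N\ge CR^2\log^2(R+2)$, so does every minimizer of the cross-entropy objective $\frac1N\sum_i\log(1+e^{-y_if(x_i)})+\rho(f)^2/N$.*

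*(b) If $N\ge CR^2$, every minimum-norm interpolant in the architecture with one more dense hidden layer on top has error at most ε.*

*(c) If $N\ge(K+2)^C$, every minimizer of (1) has error at most ε, for a value of λ depending only on $K,L,s,\varepsilon$.*

*Proof.* We apply (F4) to $\ell(yf)$, where $\ell(t)=\min\{1,\sigma(1-t)^2\}$. This loss dominates the classification error. It is at most the square loss and at most four times the cross-entropy. A network on $U$ becomes a network for the task at the cost of a factor $1/s$ in norm. Let $g$ attain $R$, and note that $R\ge1/\sqrt2$.

(a) A maximum-margin network has $\rho\le R/s$ and zero empirical ℓ-loss. For cross-entropy, compare with $(\log N)g$. This shows that a minimizer has $\rho\le CR\log N$ and empirical loss at most $CR^2\log^2N/N$.

(b) The clipped function $\sigma(g+1)-\sigma(g-1)-1$ equals $y$ on $U$. It uses one more layer and has norm at most $CR$ by (F1).

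(c) Let $h$ attain $K$. Apply Lemma 1 to $2h$ with $T=3$ and $\theta=\varepsilon/8$, and then apply (F3) with $m$ large enough that the variance is at most $\theta^2$. This gives a network $f^*$ for the task with

$$\mathbb E(f^*-y)^2\le\varepsilon^2/32,\qquad\rho(f^*)\le K_1:=(K+2)^{C'}.$$

With probability at least $1-\varepsilon/2$, its training loss is at most $\varepsilon/16$. For $\lambda=\varepsilon/(16K_1^2)$, every minimizer then has training loss at most $\varepsilon/8$ and $\rho^2\le2K_1^2$. ∎

### 4.2 Indistinguishable Classes

To prove a converse of (c), we first extract two distributions from a large value of $K$.

**Lemma 2.** *Let $\beta\in(0,1)$ and $M\ge1$. There is $C=C(L)$ such that, if $K>(20M)^{C\beta^{-2}\log(2/\beta)}$, there are distributions $Q_+,Q_-$ on $U$ with*

$$Q_+(y=-1)\le\beta,\qquad Q_-(y=+1)\le\beta,\qquad |Q_+f-Q_-f|\le\rho(f)/M \tag{2}$$

*for every network $f$ on $U$. Here $Qf$ denotes the mean of $f$ under $Q$.*

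*Proof.* Put $T=4/\beta$. By Lemma 1 with $\theta=1/2$, the ball $\{\|h\|_\rho\le10M\}$ does not meet the box $\{1\le yh\le T\}$. Both sets are compact and convex. So there is $\psi\in\mathbb R^U$ with $\sum_u|\psi(u)|=1$ and

$$10M\sup_{\|h\|_\rho\le1}\sum_u\psi(u)h(u)<(1-b)-Tb,\qquad b=\sum_{u:\,y(u)\psi(u)<0}|\psi(u)|.$$

The right side is the minimum of ψ over the box. It follows that $b\le1/T$ and that $|\sum_u\psi(u)f(u)|\le\rho(f)/(10M)$ for all $f$.

Let $m_\pm$ be the masses of the positive and negative parts $\psi_\pm$. Taking $f=1$ gives $|m_+-m_-|\le1/(10M)$, so $m_\pm\ge1/4$. Set $Q_\pm=\psi_\pm/m_\pm$. Both label probabilities in (2) are at most $4b\le\beta$. The last inequality follows from

$$m_+(Q_+f-Q_-f)=\sum_u\psi(u)f(u)-(m_+-m_-)Q_-f$$

and $4(1+\sqrt2)<10$. ∎

### 4.3 A Lower Bound along the Whole Regularization Path

**Theorem 2.** *There are $s,c,N_0>0$, depending only on $L$ and ε, with the following property. For every problem with $K^c\ge N_0$ there is a task of scale $s$, in which each class has probability at least $1/2-\varepsilon$, such that for each $N$ with $N_0\le N\le K^c$,*

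$$\Pr\big[\text{every regression solution has error at least }\tfrac12-\varepsilon\big]\ge1-\varepsilon.$$

*The task has $K^{O(1)}$ irrelevant coordinates.*

*Proof.* Set $\eta=\varepsilon^3/500$ and $\beta=\eta^2$. Let $1/c$ be the exponent in Lemma 2, and put $M=K^c/21$. Taking $N_0\ge441$, we have $N\le M^2$, and Lemma 2 supplies $Q_\pm$.

Choose $C_0\ge1$ such that

$$\big((t+2)^{2/L}+2^{2/L}\big)^{L/2}\le(1+\eta)t+C_0\qquad\text{for all }t\ge0, \tag{3}$$

and put $a=\varepsilon/(2C_0)$. We take $s$ small in terms of these constants, and then $N_0$ large.

*The task.* Draw $z\in\{\pm1\}$ with mean ε, and then draw $u$ from $Q_z$. The label is $y(u)$, which differs from $z$ with probability at most β. Each class therefore has probability at least $1/2-3\varepsilon/4$. Let $\xi=e_J$ be a uniformly random standard basis vector of $\mathbb R^D$, where $D$ is a sufficiently large constant multiple of $M^4$.

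*The sample.* Put $r_*=2s\sqrt N+C_0$. Let φ equal 1 on $(-\infty,\varepsilon/4]$, equal 0 on $[\varepsilon/2,\infty)$, and be linear in between. With probability at least $1-\varepsilon$:

1. The indices $J_1,\dots,J_N$ are distinct.
2. $\|y-z\|_N\le3\eta$ and $|\langle z,1\rangle_N-\varepsilon|\le\eta$. In particular $\bar y:=\langle y,1\rangle_N\ge\varepsilon/2$.
3. Every network $G$ on $U$ with $\rho(G)\le r_*$ satisfies $|\langle z-\varepsilon,G\rangle_N|\le\eta$ and $\mathbb E\varphi(G)\le\langle\varphi(G),1\rangle_N+\eta$.

The first item is a union bound, and the second is Chebyshev's inequality. For the third, (2) gives

$$|\mathbb E(z-\varepsilon)G|=\tfrac{1-\varepsilon^2}{2}\,|Q_+G-Q_-G|\le r_*/\sqrt N.$$

By (F4), both sampling deviations are at most $Cr_*/\sqrt N$, with $C$ independent of $s$. The ratio $r_*/\sqrt N=2s+C_0/\sqrt N$ is as small as we wish.

*Networks that memorize.* Let $v=\|y-\varepsilon\|_N\in[3/4,5/4]$. For $t\in[0,1]$ define

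$$f_t(x)=\sigma\Big(2+t\sum_i(y_i-\varepsilon)\,\xi_{J_i}\Big)-(2-\varepsilon).$$

Then $f_t(x_i)=\varepsilon+t(y_i-\varepsilon)$. The input contains $\xi/s$, so the first term has norm at most $2+tsv\sqrt N$. By (F1) and (3),

$$\|y-f_t\|_N=(1-t)v,\qquad\rho(f_t)\le(1+\eta)tsv\sqrt N+C_0. \tag{4}$$

Let $F$ be a regression solution and put $r=\rho(F)$. Since $f_1$ interpolates, $r\le(1+\eta)sv\sqrt N+C_0\le r_*$. If $r=0$ the error is 1, so assume $r>0$.

*Removing the irrelevant coordinates.* Define $G(u)=F(1,su,0)$, a network on $U$ of norm at most $r$. Let $w_j$ be the column of $W_1$ that reads the $j$th irrelevant coordinate, and set $d_j=s^{-1}\|w_j\|\prod_{k\ge2}\|W_k\|_F$. Then

$$|F(x)-G(u)|\le d_J,\qquad\sum_jd_j^2\le\frac{r^2}{s^2},\qquad\|F-G\|_N\le\frac r{s\sqrt N}. \tag{5}$$

The last bound uses the distinctness of the indices. It says that no network memorizes appreciably more per unit of norm than the networks $f_t$ do. We now show that $\Pr[F(x)\le0]\le\varepsilon/4$.

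*Case $r\ge C_0$.* Choose $t\in[0,1]$ so that the norm bound in (4) equals $r$. By Definition 1, $\|y-F\|_N\le(1-t)v$. Together with (5), this gives

$$\|y-G\|_N\le(1-t)v+(1+\eta)tv+\frac{C_0}{s\sqrt N}\le v+2\eta.$$

Put $\Delta=G-\varepsilon$, so that $\|\Delta\|_N\le2v+2\eta\le3$. By items 2 and 3,

$$\langle y-\varepsilon,\Delta\rangle_N=\langle y-z,\Delta\rangle_N+\langle z-\varepsilon,G\rangle_N-\varepsilon\langle z-\varepsilon,1\rangle_N\le11\eta.$$

Consequently

$$\|\Delta\|_N^2=\|y-G\|_N^2-v^2+2\langle y-\varepsilon,\Delta\rangle_N\le28\eta.$$

At most a fraction $112\eta/\varepsilon^2$ of the sample has $G<\varepsilon/2$. Item 3 then gives $\Pr[G\le\varepsilon/4]\le112\eta/\varepsilon^2+\eta$. By (5) and the choice of $D$, a fresh index satisfies $\Pr[d_J\ge\varepsilon/4]\le\eta$. Hence $\Pr[F\le0]\le114\eta/\varepsilon^2\le\varepsilon/4$.

*Case $r<C_0$.* The constant $ar$ is at most $\min(r,\bar y)$. Comparing $F$ with it gives

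$$1-2\langle y,F\rangle_N\le\|y-F\|_N^2\le1-2ar\bar y+(ar)^2\le1-ar\bar y.$$

Let $b=F(1,0,0)$. Since $|G-b|\le rs$, (5) implies $\langle y,F\rangle_N\le b\bar y+r\big(s+1/(s\sqrt N)\big)$. Our choices ensure $s+1/(s\sqrt N)\le a\varepsilon/8$. Therefore $b\ge ar/4$, and $G\ge ar/8$ everywhere on $U$. By (5),

$$\Pr[F\le0]\le\Pr[d_J\ge ar/8]\le\frac{64}{a^2s^2D}\le\frac\varepsilon4.$$

In both cases $\mathrm{err}(F)\ge\Pr[y=-1]-\varepsilon/4\ge1/2-\varepsilon$. ∎

**Remarks**

- Theorem 2 covers all regression solutions on the same sample. It therefore applies even if λ is selected using the true test error.
- Theorems 1(c) and 2 show that the worst-case sample complexity of the square loss is $K^{\Theta(1)}$ for large $K$. Beating chance by a constant and reaching a small constant error have polynomially related costs.
- The proof compares $F$ only with networks of width two. It still applies when the widths are capped, provided those networks remain available.

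## 5 An Exponential Gap between the Losses

This section concerns two-branch networks of any fixed depth. For $L=2$ these are all two-layer networks.

### 5.1 Comparing Two Strings

Let $n=4m$ with $m$ odd. The problem $U_n$ asks whether two strings agree in most positions:

$$U_n=\Big\{\frac{(a,b)}{\sqrt{2n}}:\ a,b\in\{\pm1\}^n,\ a\cdot b\ne0\Big\},\qquad y=\operatorname{sign}(a\cdot b).$$

The string $a$ is on the left and $b$ is on the right.

We use Paturi's theorem [13]: there is an absolute $c_1>0$ such that every polynomial within $2/3$ of $\operatorname{sign}(\tau_1+\dots+\tau_m)$ on $\{\pm1\}^m$ has degree at least $c_1m$.

**Lemma 3.** *The problem $U_n$ has $R\le Cn^{(L+1)/2}$ and $2^{c_1m}/18\le K\le2^{Cn}$.*

*Proof.* We have $a\cdot b=\sum_i|a_i+b_i|-n$. Carry the constant and the values $\sigma(\pm u_i)$ through the branches, and form the absolute values in the last hidden layer. Each hidden layer has norm $O(\sqrt n)$, and the output layer has norm $O(n)$. This bounds $R$. The indicator of a point $u_0\in U_n$ is $\sigma(n\,u\cdot u_0-n+1)$, and summing over at most $4^n$ points bounds $K$ from above.

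For the lower bound, divide the positions into $m$ blocks of four. For $\tau\in\{\pm1\}^m$, define a distribution $D_\tau$ as follows. Draw $a$ uniformly and let $b$ be its entrywise product with an independent string $e$. In block $i$, the string $e$ equals $\tau_i$ except at one independently and uniformly chosen position, where it equals $-\tau_i$. Then $a\cdot b=2\sum_i\tau_i$, so the label is the majority of τ.

For functions $A,B$ on the cube with values in $[-1,1]$, Fourier expansion gives

$$D_\tau[A(a)B(b)]=\sum_{S\subseteq[n]}\hat A(S)\hat B(S)\prod_{i=1}^m\tau_i^{|S_i|}\Big(1-\frac{|S_i|}2\Big),$$

where $S_i$ is the part of $S$ in block $i$. Each factor is $0$, $\pm1$ or $\pm\tau_i/2$, and $\sum_S|\hat A(S)\hat B(S)|\le1$. Hence the terms of degree at least $k$ in τ contribute at most $2^{-k}$ in absolute value.

An inner network of norm at most one has the form $\alpha(a)+\alpha'(b)$ with $|\alpha|,|\alpha'|\le\sqrt2$. Moreover,

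$$\sigma(\alpha+\alpha')=\int_{-\sqrt2}^{\sqrt2}\mathbf 1[\alpha>t]\,\mathbf 1[\alpha'>-t]\,dt.$$

By (F2), for every $h$ the function $\tau\mapsto D_\tau h$ is therefore within $3\cdot2^{-k}\|h\|_\rho$ of a polynomial of degree less than $k$. If $h$ attains $K$, this function is also within $1/2$ of majority. With $k=\lceil c_1m\rceil$, Paturi's theorem forces $3\cdot2^{-k}K>1/6$. ∎

Theorems 1 and 2 now give the separation.

**Theorem 3.** *Consider two-branch networks of fixed depth $L\ge2$. For all large $n\equiv4\pmod 8$ there is a task over $U_n$, of input dimension $2^{O(n)}$ and with both class probabilities at least $1/2-\varepsilon$, on which each of the following holds with probability at least $1-\varepsilon$.*

*(a) If $N\ge Cn^{L+1}\log^2n$, the maximum-margin and cross-entropy solutions of Theorem 1(a) have error at most ε.*

*(b) If $C\le N\le2^{cn}$, every regression solution has error at least $1/2-\varepsilon$.*

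By Theorem 1(c), the exponent in (b) is optimal up to its constant. The position of an extra layer also matters. Adding any fixed number of layers inside the branches leaves an exponential gap, whereas one dense layer on top removes it.

### 5.2 Inputs of Linear Dimension

A superpolynomial gap survives with only a few irrelevant coordinates, if the target error is $1/n$.

**Theorem 4.** *Consider two-branch networks of fixed depth $L\ge2$. For all large $n\equiv4\pmod8$ there is a task of scale 1 over $U_n$, of input dimension at most $3n$, on which each of the following holds with probability at least $1-\varepsilon$.*

*(a) Every maximum-margin network has error at most $Cn^{(L+1)/2}/\sqrt N$.*

*(b) If $n\le N\le\exp(n^{1/17}/40)$, every regression solution has error at least $1/n$.*

We need a consequence of [19, Theorem 1]. Suppose a class has worst-case Rademacher complexity $\mathcal R$ on $N$ points, and its square losses are bounded by $B$. Then, with probability at least $1-\delta$, all its members satisfy

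$$\mathbb E(f-y)^2\le O\big(\|f-y\|_N^2+\mathcal R^2\log^3N+B\log(1/\delta)/N\big). \tag{6}$$

*Proof.* Part (a) holds for every task of scale 1, by Lemma 3 and (F4).

For (b), let $k=\lfloor n^{1/17}\rfloor$, so that $N\le e^{k/20}$. Put $A=C_2k^7$ and $p=1/(64A)$, where $C_2\ge1$ is fixed below. For large $n$, Lemmas 2 and 3 give $Q_\pm$ with $\beta=p$ and $M=2^k$.

Draw $u$ from $(1-p)Q_++pQ_-$, and draw ξ uniformly from $\{\pm1\}^k/\sqrt k$. From now on $Q_\pm$ also average over ξ. Fixing ξ turns a network $F$ into a network on $U$ of norm at most $\sqrt2\rho(F)$, so

$$|Q_+F-Q_-F|\le2^{1-k}\rho(F). \tag{7}$$

By Hoeffding's and Markov's inequalities, with probability at least $1-\varepsilon/2$ we have $|\xi_i\cdot\xi_j|\le1/2$ for all $i\ne j$, and at most $CpN$ labels are negative.

*An interpolant.* For standard Gaussian $w\in\mathbb R^k$, let

$$\Gamma_{ij}=\mathbb E\,\sigma(w\cdot\xi_i)\sigma(w\cdot\xi_j)=\kappa(\xi_i\cdot\xi_j).$$

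The kernel satisfies $\kappa(0),\kappa'(0)>0$ and $\kappa''(t)=1/(2\pi\sqrt{1-t^2})$ [20]. Its Taylor coefficients are therefore nonnegative, and that of $t^{2k}$ is at least $c/k^3$. The matrix with entries $(\xi_i\cdot\xi_j)^{2k}$ has unit diagonal and off-diagonal row sums at most $1/2$. Since entrywise powers of a Gram matrix are positive semidefinite, $\Gamma\succeq ck^{-3}I$ (compare [21]).

Let $e=(y_i-1)_i$ and $\alpha(w)=\sum_i(\Gamma^{-1}e)_i\,\sigma(w\cdot\xi_i)$. Then $\mathbb E\,\alpha(w)\sigma(w\cdot\xi_i)=e_i$, and

$$\big(\mathbb E\,|\alpha(w)|\,\|w\|\big)^2\le k\,e^\top\Gamma^{-1}e\le Ck^4pN.$$

By Carathéodory's theorem, a finite two-layer network $h$ with $\rho(h)^2\le Ck^4pN$ fits $e$. Then $1+\sigma(h)-\sigma(-h)=1+h$ interpolates the labels and can be realized at depth $L$. Since $pN\ge1$, (F1) shows that every regression solution $F$ has $r^2:=\rho(F)^2\le Ck^4pN$.

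*Case $r\ge1$.* Comparison with the constant 1 gives $\|F-y\|_N^2\le Cp$. By (6) and (F4), outside an event of probability $\varepsilon/4$, all these solutions satisfy $\mathbb E(F-y)^2\le C_2k^7p=Ap$. This defines $C_2$, which does not depend on $p$.

It follows that $Q_+(F-y)^2\le1/32$, so $Q_+F\ge3/4$. By (7), $Q_-F\ge1/2$. Also $Q_-(F-y)^2\le A$, so $Q_-F^2\le4A$. Cauchy–Schwarz now gives $Q_-(F>0)\ge1/(16A)=4p$.

*Case $0<r<1$.* For large $n$, the mean training label is at least $3/4$. Comparison with the constant $r$ gives $\langle y,F\rangle_N\ge r/4$. Apply (F4) to the networks of norm at most one. Outside an event of probability $\varepsilon/4$, we get $\mathbb E\,yF\ge r/5$.

Since $|F|\le2r$ and $p=\beta$ is small, $Q_+F\ge r/6$. By (7), $Q_-F\ge r/7$. Thus $Q_-(F>0)\ge1/14\ge4p$.

In both cases $\mathrm{err}(F)\ge p(4p-\beta)=3p^2\ge1/n$. The case $r=0$ is immediate. ∎

## 6 Dense Networks and the Depth Hierarchy

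We now consider dense networks. A function is *quasi-polynomial* if it is bounded by $\exp(C\log^C(t+2))$ for some $C$. Such functions are closed under composition.

Call depth $L$ *competitive* if a single quasi-polynomial in $R$ bounds $K$ for all problems. At a competitive depth, Theorem 1(c) shows that the square loss learns from quasi-polynomially many examples in $R$. At any other depth, Theorem 2 rules out every such bound, although $O(R^2)$ examples suffice for margin maximization. By Lemma 3, depth two is not competitive.

A *majority circuit* consists of gates $\mathbf 1[\sum_iw_iz_i\ge w_0]$ with integer weights. Its size is the number of gates plus the sum of the absolute weights. Let $\mathrm{qTC}^0_k$ be the families of Boolean functions computed by nonuniform circuits of depth $k$ and quasi-polynomial size, and let $\mathrm{qTC}^0=\bigcup_k\mathrm{qTC}^0_k$. The hierarchy *collapses* if $\mathrm{qTC}^0=\mathrm{qTC}^0_k$ for some $k$.

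### 6.1 From Networks to Random Circuits

Fix an integer $m$. To a network $g$ on $U$ with $\rho(g)\le1$ we associate a random function $\hat g$, by recursion on depth. If $g$ has depth one, put $\hat g=g$. Otherwise (F2) writes $g=\mathbb E[\zeta\,\sigma(g')]$, where $\zeta\in\{0,\pm1\}$ and $g'$ is a random network of norm at most one with one layer fewer. Put

$$\hat g=\frac2m\sum_{i=1}^m\zeta_i\,\mathbf 1[\hat g_i'>b_i].$$

The summands use independent copies of $(\zeta,g',\hat g')$ and independent thresholds $b_i$, uniform on $[0,2]$.

For $g$ of depth $L$, the function $\mathbf 1[\hat g>0]$ is a circuit of depth $L$. Its $m^{L-1}$ bottom gates are halfspaces in $u$. All other gates are majority gates with at most $m$ inputs.

**Lemma 4.** *For every $u\in U$ and $t>0$,*

$$\Pr\big[|\hat g(u)-g(u)|\ge2L/\sqrt m+t\big]\le2e^{-mt^2/8}.$$

*The same holds if each bottom linear form is replaced by one of norm at most one that differs from it by at most $1/\sqrt m$ on $U$.*

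*Proof.* All values lie in $[-2,2]$, and $2\Pr[t'>b_i]=\sigma(t')$ for $t'\le2$. Thus the bias of $\hat g(u)$ is at most $\mathbb E|\hat g'(u)-g'(u)|$. Its standard deviation is at most $2/\sqrt m$. By induction, the bias at depth $L$ is at most $2L/\sqrt m$. Apply Hoeffding's inequality to the top sum. ∎

### 6.2 The Equivalence

**Theorem 5.** *For dense networks:*

*(a) If depth $L$ is competitive, then $\mathrm{qTC}^0=\mathrm{qTC}^0_L$.*

*(b) If $\mathrm{qTC}^0=\mathrm{qTC}^0_k$, then every depth $L\ge k+2$ is competitive.*

*Hence no depth is competitive if and only if the hierarchy does not collapse.*

*Proof.* (a) Take a family of circuits of constant depth and quasi-polynomial size $S(n)$, and let $U=\{\pm1\}^n/\sqrt n$. We show by induction over the circuit layers that every gate is within $1/(4S)$ on $U$ of a function whose norm $\|\cdot\|_\rho$ is quasi-polynomial in $n$. The input bits are the functions $\sigma(\sqrt n\,u_i)$, which starts the induction.

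Let $y$ be the ±1 version of a gate $\mathbf 1[\sum_iw_iz_i\ge w_0]$. Substitute the approximations of the $z_i$ into $\sum_iw_iz_i-w_0+1/2$. The result $h$ has quasi-polynomial norm and satisfies $yh\ge1/4$.

Apply (F3) with $O(n\|h\|_\rho^2)$ copies. Hoeffding's inequality and a union bound over $U$ give a single network within $1/8$ of $h$. Thus the problem $(U,y)$ has quasi-polynomial $R$. By competitiveness it has quasi-polynomial $K$. Lemma 1, with $T=3$ and $\theta=1/(4S)$, completes the induction step. There are only constantly many steps, so all bounds remain quasi-polynomial.

In particular, the output gate is separated with margin one by a network $g$ of quasi-polynomial norm $R$. Apply Lemma 4 to $g/R$ with $m=\lceil CnR^2\rceil$. In each bottom linear form, round the coefficients of the ±1 input bits toward zero to multiples of $1/(mn)$. A union bound shows that some realization has the correct sign on all $2^n$ inputs. After clearing denominators and rounding the thresholds, this is a majority circuit of depth $L$ and quasi-polynomial size.

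(b) Let $g$ attain $R$ for a problem. Apply Lemma 4 to $g/R$ with $m=\lceil CR^2\rceil$. For each $u$, the random circuit returns the correct label with probability at least $0.99$.

Let $S=m^{L-1}$. The part of the circuit above its bottom gates has $S$ Boolean inputs, depth $L-1$ and size polynomial in $S$. By assumption, it has an equivalent majority circuit of depth $k$ and size quasi-polynomial in $S$. This bound is uniform over the circuits in question: choosing the worst one for each $S$ defines a single nonuniform family, to which the assumption applies.

Now convert the whole circuit to a ReLU network. Replace each bottom gate $\mathbf 1[g'>b]$ by

$$\frac{\sigma(g'-b)-\sigma(g'-b-\gamma)}\gamma,\qquad\gamma=\frac1{50S}.$$

For fixed $u$, the probability that any of these differs from its gate is at most $S\gamma/2=0.01$. Replace every other gate $\mathbf 1[t\ge w_0]$ by $\sigma(t-w_0+1)-\sigma(t-w_0)$. This agrees with the gate on Boolean inputs and always lies in $[0,1]$.

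Nonnegative values, including the constant 1, can be carried through additional layers. Mapping the output affinely to $[-1,1]$ therefore gives a random network $H$ of depth $L\ge k+2$. Its widths and weights are quasi-polynomial in $R$, and hence so is $\rho(H)$.

For every $u$ we have $|H(u)|\le1$ and $\Pr[H(u)=y(u)]\ge0.98$. The mean $h=\mathbb EH$ satisfies $|h-y|\le0.04$ on $U$ and $\|h\|_\rho\le\mathbb E\rho(H)$. This bounds $K$. ∎

## 7 Summary

**When regression works.** For globally optimized networks of fixed depth, the worst-case sample complexity of square-loss classification is polynomially equivalent to $K$. Norm-based bounds such as those of [1] show that fitting the labels at small norm is sufficient for generalization. Theorem 2 shows that, up to polynomial factors and in the worst case over tasks, it is also necessary.

**Remarks**

- Xu et al. [1] argue that collapse of the training margins to a common value does not by itself indicate generalization. This is consistent with our results. The quantity $K$ measures the cost of making the margins nearly equal on the whole population.
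- Our distributions are worst-case constructions, and we do not analyze gradient descent. The results do not predict a gap on any particular benchmark.

**When it fails.** The norm $K$ can be exponential in a power of $R$ for two-layer networks and for two-branch networks of every depth. For dense networks of depth at least three, we have not proved an unconditional gap. Theorem 5 shows that a gap beyond quasi-polynomial at all depths is equivalent to a circuit lower bound.

**Conclusion.** With one spare dense layer, the square loss inherits the sample complexity guarantee of margin maximization. Without that layer, it can need exponentially more data in the same architecture, whatever the weight decay.
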